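# Limits of Nested Disjunctions: Size and Tightness of Hierarchical Encodings of Cardinality Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perez and Grossmann extended Generalized Disjunctive Programming (GDP) with nested disjunctions and cardinality rules, and showed that nesting tightens the Hull reformulation. This paper determines how far the first extension can stand in for the second. We consider $n$ on/off units with levels in $[-1,1]$, of which at most $m\le n/2$ may be on. One cardinality rule gives a model of linear size whose Hull relaxation is the convex hull. We compare it with *pure nested models*. These may have any depth and any linear constraints in the $n$ original variables, but no other continuous variables and no logic beyond the rules that link each disjunction to its parent. For $m=n/2$, the smallest pure nested model with an exact Hull relaxation has $n^{(1/4+o(1))\log_2 n}$ constraints. The same holds for propositional formulas that express the rule. If a relative gap $\varepsilon\le1$ is accepted, the smallest pure nested model has size $2^{\Theta(\log n+\log^2\min\{m,1/\varepsilon\})}$. For $m=n/2$, the best gap at polynomial size is therefore $2^{-\Theta(\sqrt{\log n})}$.

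## 1. Introduction

Generalized Disjunctive Programming describes discrete-continuous problems through disjunctions of constraints and logic on Boolean variables (Raman & Grossmann, 1994). Its Hull reformulation convexifies each disjunction (Balas, 1985), so logically equivalent models can have very different relaxations.

Perez and Grossmann (2023) make two additions to this framework. The first is a notation for nested disjunctions, whose Hull reformulation they prove to be at least as tight as that of the equivalent single-level model. The second is a set of predicates $\Xi$, $\Lambda$ and $\Gamma$, which require exactly, at least or at most $m$ Boolean variables to be *True*, following Yan and Hooker (1999). They motivate the predicates by the difficulty of writing such rules in propositional logic.

Once nesting is allowed, however, a cardinality rule has a propositional formula of polynomial size (Valiant, 1984). Any superpolynomial advantage of the predicates must therefore come from the relaxation. This raises the question of whether the tightening obtained from nesting can be pushed far enough to match a single cardinality rule.

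The present work shows that, for nested linear models without extra continuous variables or logic constraints, the cost of doing so is quasi-polynomial. Theorem 1 gives the cost of an exact relaxation, including the leading constant in the exponent. Theorem 2 gives the trade-off between size and gap up to a constant factor in the exponent. The lower bounds allow any depth, overlapping disjuncts, and dense constraints with arbitrary real coefficients. They thus cover models strengthened by basic steps or by cuts in the original variables.

The standard routes to a lower bound do not apply here. Fiorini et al. (2021) study the nested Hull relaxation of a Boolean formula and bound formula size from below by extension complexity, but our polytope has an extended formulation of linear size. Work on clause encodings of cardinality rules (Krapivin et al., 2026) counts clauses and does not address the Hull relaxation.

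The closest results known to us are the $n^{\Omega(\log n)}$ bounds of Shamir and Snir (1979) and Hrubeš and Yehudayoff (2011) for monotone and for homogeneous multilinear formulas computing elementary symmetric polynomials. In the present language, they cover propositional formulas for $\Xi$ in which the two sides of every conjunction involve disjoint variables. We borrow their plan of following a path through the formula and counting the points compatible with it. Our results remove the disjointness assumption, admit arbitrary linear constraints, identify the constant $1/4$, and extend to inexact relaxations. Other borrowed tools are credited where they are used.

Section 2 defines the models. Section 3 states the two theorems, gives the constructions, and proves the lower bounds. Section 4 contains a small example and the application to propositional logic. Section 5 concludes.

## 2. Background: Nested GDP and Cardinality Rules

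Throughout, $\log$ has base 2, $n\ge4$, $1\le m\le n/2$, and implied constants are absolute.

The model *CARD-GDP* describes $n$ reversible units, such as storage devices that can charge or discharge, of which at most $m$ are in use.

$$\begin{bmatrix}Y_i\\ -1\le x_i\le 1\end{bmatrix}\vee\begin{bmatrix}\neg Y_i\\ x_i=0\end{bmatrix}\quad\forall i\in[n],\qquad \Gamma(m,\,Y_i\ \forall i\in[n]).\tag{CARD-GDP}$$

Its feasible set $X$ consists of the points of $[-1,1]^n$ with at most $m$ nonzero entries. Its Hull relaxation is $|x_i|\le y_i\le1$, $\sum_i y_i\le m$, which projects onto

$$\operatorname{conv}X=\{x\in[-1,1]^n:\ \|x\|_1\le m\}.$$

The condition $\|x\|_1\le m$ stands for $2^n$ facets, so it cannot be imposed by a few cuts in $x$.

A **pure nested model** is a Multi-Level Nested GDP in the sense of Perez and Grossmann (2023), with continuous variables $x\in[-1,1]^n$, linear constraints, and an empty set $\Omega$ of additional logic constraints. Equivalently, it is a rooted tree $F$ whose leaves are linear inequalities in $x$ and whose internal nodes are labeled $\wedge$ or $\vee$. Its **size** is the number of leaves plus $2n$, which accounts for the variable bounds.

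A point of the box is *feasible* for a node if it satisfies the formula rooted there. Applying the description of Balas (1985) from the inside out, the continuous relaxation of the nested Hull reformulation projects onto the set $H(F)$ defined by

$$H(g\cdot x\le b)=\{x\in[-1,1]^n: g\cdot x\le b\},$$

$$H(F_1\wedge F_2)=H(F_1)\cap H(F_2),\qquad H(F_1\vee F_2)=\operatorname{conv}\big(H(F_1)\cup H(F_2)\big).$$

Both operations are associative, so the tree can be taken to be binary.

For $0\le\varepsilon\le1$, an **$\varepsilon$-encoding** is a pure nested model with feasible set $X$ such that $\|x\|_1\le(1+\varepsilon)m$ on $H(F)$. In particular, a $0$-encoding has $H(F)=\operatorname{conv}X$. Let $s(n,m,\varepsilon)$ be the least size of an $\varepsilon$-encoding.

## 3. Encoding a Cardinality Rule by Nested Disjunctions

*Theorem 1.* The least size of a pure nested model of $X$ with an exact Hull relaxation satisfies

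$$\log s(n,m,0)=\tfrac14\log^2m\pm O(\log n+\log m\,\log\log n).$$

In particular, $s(n,n/2,0)=n^{(1/4+o(1))\log n}$.

*Theorem 2.* For $0\le\varepsilon\le1$,

$$\log s(n,m,\varepsilon)=\Theta\big(\log n+\log^2\min\{m,1/\varepsilon\}\big).$$

Thus $\varepsilon$-encodings of polynomial size exist exactly when $\min\{m,1/\varepsilon\}\le2^{O(\sqrt{\log n})}$.

### 3.1. Constructions

The constructions combine recursive halving with random relabeling, a device that goes back to Khasin (1970).

Let $\lambda=\ln(8n)$. For $B\subseteq[n]$, put $\mu_B=m|B|/n$. Call an integer $a\in[0,|B|]$ *typical* for $B$ if

$$|a-\mu_B|\le2\sqrt{\mu_B\lambda}+2\lambda.$$

Let $P$ be a uniformly random $m$-subset of $[n]$. Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963, Theorem 4), and gives

$$\Pr\big[\,\big||P\cap B|-\mu_B\big|\ge\tau\,\big]\le2\exp\!\big(-\tau^2/(2\mu_B+2\tau/3)\big).$$

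Hence $|P\cap B|$ fails to be typical with probability at most $1/(4n)$.

*Proof of the upper bound in Theorem 1.* Halve $[n]$ recursively, as evenly as possible, down to singletons. This produces fewer than $2n$ blocks. Let $F(\{i\},0)$ be the constraint $x_i=0$, and let $F(\{i\},1)$ be the redundant constraint $x_i\le1$. For a block $B$ with halves $B_1,B_2$, define

$$F(B,a)=\bigvee_{\substack{a_1+a_2=a\\ a_k\text{ typical for }B_k}}\begin{bmatrix}F(B_1,a_1)\\F(B_2,a_2)\end{bmatrix}.\tag{1}$$

Disjuncts that contain an empty disjunction are deleted. By induction, feasible points of $F(B,a)$ have at most $a$ nonzero entries in $B$, and $\sum_{i\in B}|x_i|\le a$ holds on its relaxation.

If $|P\cap B|$ is typical for every block, then every point of the box supported in $P$ is feasible for $F([n],m)$. For a fixed $P$ and a random relabeling of the variables, this has probability at least $1/2$. There are fewer than $2^n$ sets $P$, so some $n$ relabelings cover all of them. The disjunction of these $n$ copies is a $0$-encoding.

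Within a copy, an occurrence of a singleton model is determined by its index $i$ and by the nonincreasing sequence of counts on the blocks that contain $i$. At depth $1\le j\le\log m$ there are $O(\lambda\sqrt{m2^{-j}})$ typical counts. The product of these numbers is at most

$$2^{\frac14\log^2m+O(\log m\log\log n)}.$$

At greater depths all counts are $O(\lambda)$. The number of nonincreasing sequences of such counts, of length at most $\lceil\log n\rceil$, is $2^{O(\lambda+\log n)}=n^{O(1)}$. *QED*

This construction does not use the assumption $m\le n/2$.

*Proof of the upper bound in Theorem 2.* The exact construction has size $2^{O(\log n+\log^2m)}$. This suffices if $\varepsilon=0$ or $m<b:=16\lambda/\varepsilon^2$, because $\log^2b=O(\log n+\log^2(1/\varepsilon))$.

Otherwise, partition $[n]$ into blocks with $b\le\mu_B\le2b+2$. Every typical count for $B$ is at most $a_B=\lfloor(1+\varepsilon)\mu_B\rfloor$. On each block, use the exact construction for the rule "at most $a_B$ units are on", and take the conjunction over the blocks. This model has size $2^{O(\log n+\log^2b)}$, and its relaxation satisfies $\|x\|_1\le(1+\varepsilon)m$. As before, a disjunction of $n$ relabeled copies accepts all of $X$.

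To exclude points outside $X$, conjoin a formula stating that at least $n-m$ of the equations $x_i=0$ hold. Such a formula exists with $O(n^{5.3})$ leaves, using only $\wedge$ and $\vee$ (Valiant, 1984). *QED*

### 3.2. Inequalities Along the Hierarchy

For the lower bounds it suffices to treat $n=2m$. Indeed, substituting $x_i=0$ for $i>2m$ turns an $\varepsilon$-encoding into one on $2m$ variables, without increasing its size.

Let $F$ have size $s$. Its *expanded tree* replaces every leaf by a balanced conjunction of that inequality and the $2n$ bounds. The new leaves are read as plain half-spaces, without intersecting them with the box. This changes neither the feasible set nor $H(F)$, and gives at most $s^2$ leaves. Let $\mathcal G$ be the set of normal vectors of the leaves. It has at most $s$ elements and includes the unit vectors.

*Lemma 1.* Let $c\cdot x\le b$ be valid for $H(F)\ne\emptyset$. Consider the nodes of the expanded tree that have a nonempty relaxation, as do all their ancestors. Each such node $v$ can be assigned an inequality $c_v\cdot x\le b_v$, valid for $H(v)$, so that:

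1. the root receives $(c,b)$;
2. the children of a $\vee$ node receive the inequality of their parent;
3. the inequalities of the children of a $\wedge$ node add up to that of their parent;
4. at a leaf, $c_v$ is a multiple of a vector of $\mathcal G$.

*Proof.* Proceed from the root. An inequality that is valid at a $\vee$ node is valid at its children. At a $\wedge$ node, the relaxation is a nonempty intersection of two polyhedra. By Farkas' lemma, a valid inequality for it is the sum of a valid inequality for each polyhedron. Finally, a linear function that is bounded above on a nonempty half-space is a multiple of its normal. *QED*

Write $\sigma_v(x)=b_v-c_v\cdot x$ for the slack. A *walk for $x$* is a path from the root such that $x$ is feasible for each of its nodes. It can continue to some child of a $\vee$ node, and to either child of a $\wedge$ node. In the second case, the slacks of the two children are nonnegative and add up to the slack of the parent.

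A point with small slack at the root therefore nearly satisfies many linear equations. The next lemma shows that few points can do so. It is an inequality of the type proved by Halász (1977), and its use of Hölder's inequality follows Ferber et al. (2022). We choose the Hölder exponents through random pivots, so that each equation can contribute at its own scale.

For a list $c_1,\dots,c_t\in\mathbb R^n$, let $\Delta_j(d)$ be the Euclidean distance from $c_j$ to the closed set

$$\{w+e:\ w\in\operatorname{span}(c_1,\dots,c_{j-1}),\ e\text{ has fewer than }d\text{ nonzero entries}\}.\tag{2}$$

*Lemma 2.* Let $\zeta$ be uniform on $\{0,1\}^n$, and let $b_1,\dots,b_t\in\mathbb R$.

(a) If $d_1,\dots,d_t$ are positive integers with $\Delta_j(d_j)>0$, then

$$\Pr[c_j\cdot\zeta=b_j\ \forall j]\le\prod_j(4t/d_j)^{1/2}.$$

(b) Let $t$ be sufficiently large and $K=2^t$. Put $y_i=\zeta_i(1+K^{-20}\gamma_i)$, where the $\gamma_i$ are independent standard Gaussians, also independent of $\zeta$. If $\Delta_j(K)\ge K^2$ for all $j$, then

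$$\Pr[\,|c_j\cdot y-b_j|\le1\ \forall j\,]\le2^{-t^2/200}.$$

*Proof.* Write $y_i=\zeta_i(1+\delta\gamma_i)$, with $\delta=0$ in (a), and with $\delta=K^{-20}$ and $d_j=K$ in (b). Let $\theta=\min_j\Delta_j(d_j)$. The characteristic function of $y_i$ has modulus

$$\varphi(u)=\tfrac12\big|1+e^{\mathrm iu-\delta^2u^2/2}\big|\le1.$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^t$, and put $L_i=\sum_j\xi_jc_j(i)$. Since $e^{-\|a\|^2/2}=\mathbb E\,e^{\mathrm i\xi\cdot a}$,

$$\Phi:=\mathbb E\exp\Big(-\tfrac12\sum_j(c_j\cdot y-b_j)^2\Big)\le\mathbb E\prod_i\varphi(L_i).\tag{3}$$

The probability in (a) is at most $\Phi$, and the probability in (b) is at most $e^{t/2}\Phi$.

**Random pivots.** Choose indices $i_1,\dots,i_t$ successively. Let $r_j$ be the unique vector in $c_j+\operatorname{span}(c_1,\dots,c_{j-1})$ that vanishes at $i_1,\dots,i_{j-1}$. By hypothesis, its $d_j$-th largest absolute entry $\tau$ is positive, and

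$$A:=\sum_i\min\{r_j(i)^2,\tau^2\}\ge\max\{d_j\tau^2,\theta^2\}.$$

Choose $i_j=i$ with probability $p_j(i)=\min\{r_j(i)^2,\tau^2\}/A$, and set $N_j=1/(t\,p_j(i_j))$. Then

$$N_j\ge d_j/t,\qquad N_j\,r_j(i_j)^2\ge\theta^2/t.\tag{4}$$

For each $i$, the expectation of $\sum_jN_j\mathbf 1[i_j=i]$ is at most 1. Hence $\prod_i\varphi(L_i)$ is at most the geometric mean of $\prod_j\varphi(L_{i_j})^{N_j}$ over the pivot sequences, weighted by their probabilities. By (3) and Hölder's inequality, some pivot sequence satisfies

$$\Phi\le\mathbb E_\xi\prod_j\varphi(L_{i_j})^{N_j}.$$

Fix this sequence. The Gaussian vector $(\sqrt{N_j}L_{i_j})_j$ is the image of $\xi$ under a matrix of absolute determinant $\prod_j\sqrt{N_j}\,|r_j(i_j)|$. Let $\ell_j$ be the standard deviation of its $j$-th entry, conditional on the earlier entries. The product of the $\ell_j$ equals that determinant, so

$$\prod_j\ell_j\ge(\theta/\sqrt t)^t.\tag{5}$$

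Successive conditioning gives $\Phi\le\prod_j\beta_j$, where, for a standard Gaussian $\gamma$,

$$\beta_j=\sup_{a\in\mathbb R}\mathbb E\,\varphi\big((a+\ell_j\gamma)/\sqrt{N_j}\big)^{N_j}\le1.$$

**Two bounds on $\beta_j$.** First, $\varphi(u)^2\le(3+\cos u)/4$, which gives $\varphi(u)\le\exp(-\operatorname{dist}(u,2\pi\mathbb Z)^2/4\pi^2)$. Thus $\varphi(u/\sqrt N)^N$ is bounded by a function of period $2\pi\sqrt N$ whose integral over one period is at most $2\pi^{3/2}$. A Gaussian density with standard deviation $\ell$ is unimodal, so its sum over translates by this period is at most $1/(\sqrt{2\pi}\ell)+1/(2\pi\sqrt N)$. Therefore

$$\beta_j\le5/\ell_j+2/\sqrt{N_j}.\tag{6}$$

Second, $(1+e^{-a})/2\le e^{-\min\{a,1\}/4}$ for $a\ge0$. Hence $\varphi(u/\sqrt N)^N\le e^{-\delta^2u^2/8}+e^{-N/4}$, and for $\delta>0$,

$$\beta_j\le2/(\delta\ell_j)+e^{-N_j/4}.\tag{7}$$

**Part (a).** Multiply all $c_j$ and $b_j$ by a common factor that tends to infinity. The event and the distribution of the pivots do not change. Every $\ell_j$ tends to infinity, for each of the finitely many pivot sequences. The claim follows from (4) and (6).

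**Part (b).** Here $N_j\ge K/t\ge4\sqrt K$. Use $\beta_j\le1$ when $\ell_j\le1$, use (6) when $1<\ell_j\le K^{40}$, and use (7) otherwise. In all cases,

$$\beta_j\le\max\{6\ell_j^{-1/160},\ 2e^{-\sqrt K}\}.$$

By (5), $\prod_j\ell_j\ge K^t=2^{t^2}$. Since every $\beta_j\le1$, we obtain $\Phi\le\max\{6^t2^{-t^2/160},2e^{-\sqrt K}\}$. This proves (b) for large $t$. *QED*

### 3.3. Lower Bound for Exact Relaxations

Let $\nu(c)$ be the least number of vectors of $\mathcal G$ whose span contains $c$, and let $\mathbf 1$ be the all-ones vector. The next lemma holds equally if the box is $[0,1]^n$, as needed in Section 4.2.

*Lemma 3.* Let $n=2m$, and let $F$ have size $s$. Suppose that every 0/1 point with $m$ ones is feasible, and that $\mathbf 1\cdot x\le m$ is valid for $H(F)$. Then

$$\log s\ge\tfrac14\log^2\nu(\mathbf 1)-O(\log n\log\log n).$$

*Proof.* Put $r=\nu(\mathbf 1)\le n$, and apply Lemma 1 to $\mathbf 1\cdot x\le m$. For each 0/1 point with $m$ ones, take a walk to a leaf that moves, at every $\wedge$ node, to a child with the larger value of $\nu(c_v)$. All slacks along this walk are zero.

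Fix a path that arises in this way. List its vectors from the leaf upward as $c_0,\dots,c_h=\mathbf 1$. Let $p$ be the probability that a uniform point of $\{0,1\}^n$ has zero slack at all of its nodes. We claim that

$$-\log p\ge\tfrac14\log^2r-O(\log n\log\log n).\tag{8}$$

This proves the lemma, because there are at most $(2n+1)s$ paths, and together they account for at least a fraction $1/(n+1)$ of the cube.

Let $u_j$ be the least number of vectors of $\mathcal G$ whose span contains $c_0,\dots,c_j$. Then $u_0\le1$ and $u_h\ge r$. For $j\ge1$, let $d_j$ be the least number of nonzero entries of a vector in $c_j+\operatorname{span}(c_0,\dots,c_{j-1})$. We have

$$0\le u_j-u_{j-1}\le\min\{d_j,\ u_{j-1}\}.\tag{9}$$

The bound $d_j$ holds because $\mathcal G$ contains the unit vectors. For the bound $u_{j-1}$, note that $c_j-c_{j-1}$ is either zero or the vector of the child that was not chosen. Hence $\nu(c_j-c_{j-1})\le\nu(c_{j-1})\le u_{j-1}$.

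Let $q=\lceil\log^2n\rceil+1$. If more than $q$ of the $d_j$ are positive, the equations have rank greater than $q$. Then $p\le2^{-q}$, and (8) holds. Otherwise, put $Q=8q$ and $J=\{j:d_j\ge Q\}$. Lemma 2(a), applied to the vectors indexed by $J$, gives

$$p\le\prod_{j\in J}\big(Q/(2d_j)\big)^{1/2}\le\prod_{j\in J}(1+d_j/Q)^{-1/2}.\tag{10}$$

Define

$$w_j=\frac1Q\Big(1+qQ+\sum_{i\in J,\ i\le j}(u_i-u_{i-1})\Big).$$

The indices outside $J$ increase $u_j$ by at most $qQ$ in total, so $w_j\ge\max\{2,u_j/Q\}$. By (9), for $j\in J$,

$$w_j-w_{j-1}\le\min\{d_j/Q,\ w_{j-1}\}.$$

The function $\psi(w)=\frac12\log w\,(\log w-1)$ is increasing for $w\ge2$ and satisfies

$$\psi(w+a)-\psi(w)\le\log(1+a)\qquad(w\ge2,\ 0\le a\le w).\tag{11}$$

To verify (11), put $z=1+a/w\in[1,2]$. The left side is at most $\log(z^{\log w})$. By convexity in $z$, we have $z^{\log w}\le1+(w-1)(z-1)\le1+a$.

Summing (11) over $J$ and using (10),

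$$-2\log p\ge\psi(w_h)-\psi(w_0)\ge\psi(\max\{2,r/Q\})-\psi(q+1).$$

Since $Q=O(\log^2n)$, this yields (8). *QED*

*Proof of the lower bound in Theorem 1.* Take $n=2m$ and a $0$-encoding of size $s$. We may assume that $\log(2s)\le\log^2n$.

Choose $\eta\in\{-1,1\}^n$ to maximize $r=\nu(\eta)$. A subspace of dimension at most $r$ contains at most $2^r$ sign vectors, because its points are determined by $r$ coordinates (Odlyzko, 1988). Hence $2^n\le s^r2^r$, and $r\ge n/\log^2n$.

The set $X$ and the norm $\|x\|_1$ are invariant under sign changes, so we may reflect coordinates to obtain $\eta=\mathbf 1$. Lemma 3 then gives $\log s\ge\frac14\log^2n-O(\log n\log\log n)$. *QED*

### 3.4. Lower Bound for Inexact Relaxations

With a positive gap the slacks no longer vanish, and exact linear independence is of no use. We instead construct a walk on which many vectors are far from the set (2), relative to their slacks.

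The first step limits the depth. It is the balancing argument of Spira (1971), in the monotone form of Wegener (1983), together with the observation that balancing does not weaken the relaxation.

*Lemma 4.* For every model $F$ with $N$ leaves, there is a binary model $F'$ of depth at most $4\log N$ that uses only inequalities of $F$, has the same feasible set, and satisfies $H(F')\subseteq H(F)$.

*Proof.* For $N\ge2$, choose a subtree $G$ with more than $N/3$ and at most $2N/3$ leaves. Obtain $F_0$ by replacing $G$ with *False* and simplifying. Let $F_1$ be the conjunction of the off-path children of the $\wedge$ nodes on the path from the root to $G$. Then $F$ is logically equivalent to $F_0\vee(G\wedge F_1)$, where constant parts are omitted.

Both $H(F_0)$ and $H(G)\cap H(F_1)$ lie in the convex set $H(F)$, so the new relaxation does too. Each of $F_0,F_1,G$ has at most $2N/3$ leaves. Recursion gives depth at most $2\log_{3/2}N\le4\log N$. *QED*

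The walk in Step 2 below is closely related to the adversary of Assadi et al. (2021), who answer linear queries while keeping every small set of coordinates free to vanish.

*Proof of the lower bound in Theorem 2.* Every model has size $s\ge2n$, which gives the term $\log n$. For the other term, restrict to $n=2m$ and set

$$t=\big\lfloor\tfrac1{10}\log\min\{m,1/\varepsilon\}\big\rfloor,\qquad K=2^t.$$

Then $n\ge K^{10}$, and we may increase $\varepsilon$ to $K^{-10}$. We must show that $\log s=\Omega(t^2)$, so assume that $t$ is large and $\log s\le t^2$.

Apply Lemma 4 and expand the leaves. The resulting tree has depth at most $D=\lceil6\log s\rceil\le6t^2\le K/4$, and still $|\mathcal G|\le s$.

**Step 1: choice of signs.** Call a compact convex set $Z$ *$k$-rich* if, for every $T\subseteq\mathcal G$ with $|T|\le k$, it contains a point orthogonal to $T$.

The sets $T$ with $|T|\le K^3$ span at most $s^{K^3}$ nonzero subspaces. Fix an orthonormal basis of each. For a random sign vector $\eta$ and a unit vector $a$, Hoeffding's inequality gives

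$$\Pr[\,|a\cdot\eta|>K^{5/2}\,]\le2e^{-K^5/2}.$$

Since $2K^3s^{K^3}e^{-K^5/2}<1$, some $\eta$ has a projection of length at most $K^4$ on each of these subspaces. Reflect coordinates so that $\eta=\mathbf 1$. The ball $Z_0$ of radius $K^4$ around $\mathbf 1$ is then $K^3$-rich.

Apply Lemma 1 to $\mathbf 1\cdot x\le(1+\varepsilon)m$. The resulting inequalities stay fixed from now on.

**Step 2: the walk.** Let $x$ be feasible with root slack at most $3\varepsilon m$, and write $\sigma_v=\sigma_v(x)$. We claim that there are nodes $u_1,\dots,u_t$, all children of nodes on one path, such that the list $c_{u_1},\dots,c_{u_t}$ satisfies

$$0\le\sigma_{u_j}<3K^{-5}\Delta_j(K)\qquad(j=1,\dots,t).\tag{12}$$

Put $\kappa=K^{10}/(5D)\ge\frac45K^9$. We build a walk for $x$, a list of nodes, and a shrinking compact convex set $Z\subseteq Z_0$. Two properties are maintained:

(i) For every listed node $u$, the value $c_u\cdot z$ is constant on $Z$.

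(ii) If the current node $v$ has depth $h$, then $c_v\cdot z>(D-h)\kappa\sigma_v$ for all $z\in Z$.

Initially $Z=Z_0$ and the list is empty. Property (ii) holds because $\mathbf 1\cdot z\ge n-K^4\sqrt n\ge n/2$, while $D\kappa\sigma_v\le3n/10$.

At a $\vee$ node, move to a child for which $x$ is feasible. Both properties are preserved.

At a $\wedge$ node, process its two children $u$ in turn. Let $\Delta$ be the distance from $c_u$ to the set (2), formed with the current list and $d=K$.

- **If $2K^4\Delta\le\kappa\sigma_u$,** write $c_u=w+e+f$, with $w,e$ as in (2) and $\|f\|_2=\Delta$. Restrict $Z$ by the equations $z_i=0$ on the support of $e$. By (i), $c_u\cdot z$ now varies on $Z$ by at most $2K^4\Delta\le\kappa\sigma_u$. Since $\mathcal G$ contains the unit vectors, a $k$-rich set remains $(k-K)$-rich.

- **Otherwise,** append $u$ to the list. It satisfies (12). Suppose that $Z$ is $k$-rich, and consider the closed intervals
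$$I_T=\{c_u\cdot z:\ z\in Z,\ z\perp T\},\qquad T\subseteq\mathcal G,\ |T|\le k/2.$$
Any two of them meet, because $Z$ contains a point orthogonal to $T\cup T'$. They therefore have a common point $a$. Restrict $Z$ by the equation $c_u\cdot z=a$. The new set is $k/2$-rich, and (i) holds.

After both children are processed, take any $z_0\in Z$. The vectors and slacks of the children add up to those of $v$. By (ii), some child $u$ has $c_u\cdot z_0>(D-h)\kappa\sigma_u$. Since $c_u\cdot z$ varies on $Z$ by at most $\kappa\sigma_u$, property (ii) holds at $u$, and the walk moves there.

Stop as soon as the list has $t$ nodes. Until then, $Z$ is $k$-rich for some

$$k\ge K^3/2^t-2DK\ge K^2/2\ge1.$$

The walk cannot reach a leaf first. At a leaf, $c_v$ is a multiple of one vector of $\mathcal G$, so some $z\in Z$ has $c_v\cdot z=0$, contrary to (ii). This proves the claim.

**Step 3: counting.** Draw $y$ as in Lemma 2(b), and let $x=(1-\varepsilon)y$. Since $n\le2^{t^2}$, with probability at least $1/(2n+2)$ the vector $\zeta$ has exactly $m$ ones and all $|\gamma_i|\le K^{10}$. In that event, $x$ has $m$ entries in $[1-2\varepsilon,1]$ and is zero elsewhere. It is feasible with root slack at most $3\varepsilon m$, so (12) holds for some list.

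There are at most $2^D(2D)^t$ possible lists. Fix one with all $\Delta_j(K)>0$, noting that these distances depend only on the list. Rescale its $j$-th vector to

$$c_j'=K^2c_{u_j}/\Delta_j(K).$$

The distances of the rescaled list equal $K^2$. Moreover, (12) implies $|c_j'\cdot y-b_j'|\le6K^{-3}\le1$ for constants $b_j'$ determined by the list. Lemma 2(b) and the union bound give

$$\frac1{2n+2}\le2^D(2D)^t\,2^{-t^2/200}.$$

Here $D+\log(2n+2)=O(\log s)$ and $t\log(2D)=O(t\log t)$. Hence $\log s=\Omega(t^2)$. *QED*

## 4. Examples

### 4.1. Two Units Out of Four

Let $n=4$ and $m=2$. The usual clause form of the rule has one disjunction $[x_i=0]\vee[x_j=0]\vee[x_k=0]$ for each triple of units. Its Hull relaxation contains $(\frac23,\frac23,\frac23,\frac23)$, whose norm $\|x\|_1$ exceeds $m$ by one third. Construction (1) gives instead

$$\begin{bmatrix}x_1=0\\x_2=0\end{bmatrix}\vee\begin{bmatrix}[x_1=0]\vee[x_2=0]\\ [x_3=0]\vee[x_4=0]\end{bmatrix}\vee\begin{bmatrix}x_3=0\\x_4=0\end{bmatrix},$$

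whose relaxation is exact. The upper level decides how many units each half may use. Theorem 1 shows that recursion on such decisions is optimal to leading order in the exponent when $m=n/2$, even against models with dense constraints.

### 4.2. Cardinality Rules in Propositional Logic

Consider a formula in $Y_1,\dots,Y_n$ built from literals with $\wedge$ and $\vee$. Read $Y_i$ as $y_i\ge1$ and $\neg Y_i$ as $y_i\le0$, and define $H$ over the box $[0,1]^n$. This is the relaxation of Fiorini et al. (2021), applied to the unit cube.

*Corollary 1.* (a) Among formulas that express $\Gamma(m,Y)$ and whose relaxation is the convex hull of their solutions, the least number of literals is

$$2^{\frac14\log^2m\,\pm\,O(\log n+\log m\log\log n)}.$$

The same holds for $\Xi(m,Y)$ and $\Lambda(n-m,Y)$.

(b) Among formulas that express $\Gamma(m,Y)$ using only negative literals, and whose relaxation satisfies $\sum_iy_i\le(1+\varepsilon)m$, the least size obeys the estimate of Theorem 2.

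*Proof.* (a) For $\Gamma$ and $\Xi$, set $y_i=0$ for $i>2m$ and apply Lemma 3. All nonzero normals are unit vectors up to sign, so $\nu(\mathbf 1)=2m$.

For the upper bound, use (1) with $F(\{i\},0)=\neg Y_i$. Take $F(\{i\},1)=Y_i\vee\neg Y_i$ for $\Gamma$, and $F(\{i\},1)=Y_i$ for $\Xi$. The relaxation of $F(B,a)$ then satisfies $\sum_{i\in B}y_i\le a$, with equality in the second case. Negating all variables turns $\Gamma(m,Y)$ into $\Lambda(n-m,Y)$.

(b) After redundant leaves are removed, the constructions of Section 3.1 use only the constraints $x_i=0$. Reading these as $\neg Y_i$ gives the upper bound.

Conversely, take such a formula $G$ and replace each $\neg Y_i$ by $x_i=0$. This gives a pure nested model $F$ with feasible set $X$ and at most twice the size. The relaxation of every subformula of $G$ is convex and closed downward in $[0,1]^n$. By induction, $x\in H(F)$ implies $(|x_1|,\dots,|x_n|)\in H(G)$. Hence $F$ is an $\varepsilon$-encoding, and Theorem 2 applies. *QED*

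## 5. Conclusions

Nested disjunctions can express a cardinality rule in polynomial size, but pure nested models cannot in general match its relaxation in polynomial size. When half of the units may be on, an exact Hull relaxation takes $n^{(1/4+o(1))\log n}$ linear constraints, against $O(n)$ with the rule. The best gap at polynomial size is $2^{-\Theta(\sqrt{\log n})}$, which tends to zero faster than any inverse power of $\log n$ and more slowly than any inverse power of $n$. This quantifies what the cardinality predicates of Perez and Grossmann add to their nested disjunctions.

Some restriction on continuous variables is necessary, since $n$ extra variables suffice to write $\|x\|_1\le m$ with $O(n)$ inequalities. The trade-off for a smaller number of extra variables is left open. So are the leading constant in Theorem 2 and the extension of Corollary 1(b) to formulas with literals of both signs.
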